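# HOW MANY CONSTRAINTS MUST A CONSTRAINT-REDUCED INTERIOR-POINT METHOD KEEP?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint-reduced interior-point methods for convex quadratic programming build each search direction from the $q$ constraints, out of $m$, that are nearest to the iterate. We ask whether $q$ can be as small as the number $p$ of constraints active at the solution, which may be far below the number $n$ of variables. For the affine-scaling iteration of Jung, O'Leary and Tits it cannot. Under their assumptions, and for every positive definite Hessian, the worst-case threshold for global convergence is exactly $q=n-1$, even when $p=1$. We then give a strictly feasible method that works for every $q\ge p$, with one reduced normal system per iteration and no nondegeneracy, rank or strict convexity assumption. It is given an upper bound $R$ on the distance from the starting point to a solution. It is also given a lower bound $\delta$ on the distance from the starting point to the boundary and on the mean distance from that solution to its $q+1$ nearest constraints. With $\Gamma=R/\delta$, it attains relative accuracy $\epsilon$ in $O(\Gamma(\Gamma+\sqrt q)\log^2(m\Gamma/\epsilon))$ iterations. In high dimension, every method that combines only gradients and normals of nearest constraints needs $\Omega(\Gamma^2)$ iterations in the worst case.

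**Keywords:** Convex Quadratic Programming, Constraint Reduction, Interior-Point Method, Jamming, Iteration Complexity

## 1. Introduction

We study the convex quadratic program (CQP)

$$\min_x\ f(x):=\tfrac12x^THx+c^Tx\quad\text{s.t. } Ax\ge b,\tag{1.1}$$

with $A\in\mathbb R^{m\times n}$ and $H$ symmetric positive semidefinite. A constraint-reduced interior-point method (IPM) assembles its normal matrix from a working set of constraints, usually the $q$ with the smallest slacks. In linear programming (LP) that matrix is singular unless $q\ge n$. A positive definite Hessian removes this obstacle, and the number $p$ of constraints active at the solution may be much smaller than $n$. Are the $p$ nearest constraints then enough?

Tits, Absil and Woessner [14] proved global and quadratic convergence of a constraint-reduced primal-dual affine-scaling method for LP. Jung, O'Leary and Tits [4] extended it to CQP. They report that the cap on $q$ hardly affects performance once it is at least $p$ [4, Sec. 2.3.1]. Their rule, however, never lets $q$ drop below $n$, so neither their theory nor their experiments reach the range $p\le q<n$. Laiu and Tits [5] removed this floor in a predictor-corrector method, using the regularization of Winternitz et al. [15]. Their theory does not bound the working sets used on the way to the solution in terms of $p$. Nor does that of Park and O'Leary [10], who proved polynomial complexity for a constraint-reduced method for semidefinite programming.

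Size guarantees are known for other ways of selecting constraints, and they are stated in terms of $n$. Clarkson [3] and Adler and Shamir [1] solve sampled subproblems with $O(n^2)$ constraints. For LP, Lee and Sidford [6] reweight the constraints to obtain $\tilde O(\sqrt n\log(1/\epsilon))$ iterations, and van den Brand et al. [2] combine reweighting with samples of $\tilde O(n)$ rows.

In this paper we answer the question in three parts. First, the iteration of [4] needs exactly $n-1$ constraints in the worst case, however small $p$ is, and the method of [5] needs at least as many. Second, $p$ constraints suffice for a method that sometimes steps away from nearby constraints instead of decreasing $f$. Its iteration bound does not involve $n$ or the conditioning of $H$ and $A$, and is polylogarithmic in $m$ and $1/\epsilon$. We know of no earlier iteration bound for an IPM restricted to the $p$ nearest constraints. Third, the quadratic dependence of this bound on a ratio of distances is unavoidable for methods of this kind.

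Section 2 determines the threshold for the existing iteration. Section 3 presents the new algorithm, and Section 4 the lower bound. Section 5 concludes. The proofs are in Appendix A.

## 2. The Threshold for Descent Methods

**2.1. Notation.** The rows $a_i^T$ of $A$ have Euclidean length one, as in [4, Sec. 2.3.2]. Thus the slack $s_i(x):=a_i^Tx-b_i$ is a signed distance. We write $\mathcal F$ for the feasible set, $f^*$ for the optimal value, and $\mathcal A(x):=\{i:s_i(x)=0\}$. An index set $Q$ is a *nearest set* at $x$ if $s_i(x)\le s_j(x)$ for all $i\in Q$ and $j\notin Q$. The matrix $A_Q$ consists of the rows indexed by $Q$.

**2.2. The affine-scaling iteration.** Algorithm 1 of [4] has parameters $\eta\in(0,1)$, $\underline\lambda>0$ and $\lambda_{\max}>0$. Given a strictly feasible $x$, a vector $\lambda>0$, and a set $Q$ with $\operatorname{rank}[H,A_Q^T]=n$, it computes

$$M:=H+\sum_{i\in Q}\frac{\lambda_i}{s_i}a_ia_i^T,\qquad \Delta x:=-M^{-1}\nabla f(x),\qquad \Delta s:=A\Delta x,\tag{2.1}$$

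and $\tilde\lambda_i:=-\lambda_i\Delta s_i/s_i$ for all $i$. Let $\bar\alpha$ be the largest feasible step along $\Delta x$, and let $\psi:=\|\Delta x\|^2+\|\min\{\tilde\lambda,0\}\|^2$. The updates are

$$x^+:=x+\alpha\Delta x,\qquad \alpha:=\min\{1,\max\{\eta\bar\alpha,\ \bar\alpha-\|\Delta x\|\}\},\tag{2.2}$$

$$\lambda_i^+:=\min\{\max\{\min\{\psi,\underline\lambda\},\tilde\lambda_i\},\lambda_{\max}\}.\tag{2.3}$$

An iterate with $\nabla f(x)=0$ is optimal, so we consider infinite runs in which this does not occur.

**2.3. The threshold.** In this section we use the hypotheses of [4, Theorem 2.2].

ASSUMPTION 2.1. *The matrix $[H,A^T]$ has rank $n$, a strictly feasible point exists, the solution set is nonempty and bounded, and $\{a_i:i\in\mathcal A(x)\}$ is linearly independent for every $x\in\mathcal F$.*

The floor $q\ge n$ can be lowered by one, although the working set may then miss an active constraint.

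THEOREM 2.1. *Let Assumption 2.1 hold and let $m\ge n$. Suppose that each $Q^k$ satisfies the rank condition and contains a nearest set of size $n-1$ at $x^k$. Then the sequence $\{x^k\}$ generated by (2.1)–(2.3) converges to the solution set.*

It cannot be lowered by two, whatever the weights and step lengths. Fix $\omega\in(0,1]$ and $\varrho\ge0$. We call $\{x^k\}\subset\mathcal F$ a *reduced descent sequence* if $x^{k+1}=x^k+\alpha_kd^k$ with $\alpha_k\in[0,1]$ and

$$f(x^k)-f(x^k+d^k)\ \ge\ \omega\,\big(f(x^k)-f(x^k-M_k^{-1}\nabla f(x^k))\big).\tag{2.4}$$

Here $M_k=H+E_k+A_{Q^k}^TD_kA_{Q^k}$, with $0\preceq E_k\preceq\varrho I$ and $D_k$ any nonnegative diagonal matrix. The iteration (2.1)–(2.3) has $\omega=1$ and $\varrho=0$. The predictor-corrector method of [5] enforces (2.4) through its mixing parameter.

THEOREM 2.2. *Let $n\ge2$, $H\succ0$, $\omega$, $\varrho$ and $\theta\in(0,1)$ be given. There is a problem (1.1) with Hessian $H$, $n+2$ constraints and bounded $\mathcal F$ such that:*

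*(i) Assumption 2.1 holds, and the solution has exactly one active constraint, whose multiplier is positive.*

*(ii) From any starting point, every reduced descent sequence whose working sets are nearest sets of size at most $n-2$ satisfies*

$$f(x^0)-f(x^k)\le\theta\,\big(\max_{\mathcal F}f-f^*\big)\quad\text{for all }k.$$

For $H\succ0$ the rank condition always holds, so the two theorems place the threshold at exactly $n-1$. The failure is a form of jamming, long known for feasible-direction methods [16]. The iterates are stopped by constraints that are all inactive at the solution.

## 3. An Algorithm That Keeps Only $p$ Constraints

**3.1. Crowding.** We now drop Assumption 2.1. Fix $q<m$ and define

$$\sigma(x):=\min_{|J|=q+1}\ \frac1{q+1}\sum_{i\in J}s_i(x),\tag{3.1}$$

the mean of the $q+1$ smallest slacks. This function is concave and 1-Lipschitz. Every constraint outside a nearest set of size $q$ has slack at least $\sigma(x)$, so reduction is safe where $\sigma$ is large. At a solution $x^*$, we have $\sigma(x^*)>0$ if and only if $q\ge|\mathcal A(x^*)|$. For such $q$ and small $\delta>0$, the convex condition $\sigma(x)\ge\delta$ removes the crowded points and retains $x^*$.

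The algorithm enforces this condition approximately. As in Polyak's switching method [11], it works on the objective when $\sigma$ is large enough and on $\sigma$ otherwise.

**3.2. The algorithm.** To make distant constraints negligible we use the barrier $\phi(s):=-\ln(1-e^{-s})$. It behaves like $-\ln s$ near zero and decays exponentially. (Barriers that vanish at a distance are used for a similar purpose in contact simulation [7].) For a length $\rho>0$, a weight $t>0$ and a center $z$, let

$$G_Q(x;t,z):=tf(x)+\sum_{i\in Q}\phi\big(s_i(x)/\rho\big)+\frac{\|x-z\|^2}{2\rho^2}.\tag{3.2}$$

With $\chi_i:=1/(e^{s_i/\rho}-1)$ and $\gamma:=1/(t\rho^2)$, the Newton step for $G_Q$ solves the regularized reduced normal equations

$$\Big(H+\gamma I+\gamma\sum_{i\in Q}\chi_i(1+\chi_i)a_ia_i^T\Big)\Delta x=-\nabla f(x)+\gamma\Big(z-x+\rho\sum_{i\in Q}\chi_ia_i\Big).\tag{3.3}$$

---

**Algorithm 1** Constraint-Reduced Path Following with Crowding Control

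*Parameters.* $q\in\{0,\dots,m-1\}$, $R\ge\delta>0$, $\epsilon\in(0,1/e]$.

*Data.* A strictly feasible $x^0$ with $\nabla f(x^0)\ne0$.

Set

$$\Gamma:=\frac R\delta,\qquad \ell:=\ln\frac{m\Gamma}{\epsilon},\qquad r:=100\,\ell\,(\Gamma+\sqrt q),\qquad \rho:=\frac Rr,$$

and set $z^0:=x^0$ and $t_0:=1/(20\rho\|\nabla f(x^0)\|)$.

**for** $k=0,1,\dots$ **do**

Terminate if $t_k\ge140\,\Gamma^2r\,t_0/\epsilon$.

*Step 1.* Choose nearest sets $Q^k\subset J^k$ at $x^k$, of sizes $q$ and $q+1$. Set $\bar a^k:=\frac1{q+1}\sum_{i\in J^k}a_i$.

*Step 2.* If $\sigma(x^k)<\delta/2$, *push*:

$$z^{k+1}:=z^k+\frac{\rho}{10}\bar a^k,\qquad t_{k+1}:=t_k.$$

Otherwise, *advance*:

$$z^{k+1}:=z^k,\qquad t_{k+1}:=\Big(1+\frac1{10\nu_k}\Big)t_k,\qquad \nu_k:=1+\sqrt q+\frac{\|x^k-z^k\|}{\rho}.$$

*Step 3.* Solve (3.3) at $x^k$ with $Q^k$, $t_{k+1}$ and $z^{k+1}$. Set $x^{k+1}:=x^k+\Delta x$.

**end for**

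---

**3.3. Cost per iteration.** An iteration evaluates the slacks, selects the smallest, and solves one system assembled from $q$ constraints. Both sides of (3.3) are reduced. The $(q+1)$st nearest constraint enters only through $\sigma(x^k)$ and $\bar a^k$. There is no ratio test and no rank test.

**3.4. Convergence.** The one assumption concerns the parameters.

ASSUMPTION 3.1. *For some solution $x^*$, we have $\|x^0-x^*\|\le R$ and $\sigma(x^*)\ge\delta$. Moreover, $s_i(x^0)\ge\delta$ for all $i$.*

Suitable $R$ and $\delta$ exist whenever $q\ge p:=|\mathcal A(x^*)|$. If $s_+$ is the smallest positive slack at $x^*$, then $\sigma(x^*)=s_+/(p+1)$ for $q=p$, and $\sigma(x^*)\ge s_+/2$ for $q\ge2p$.

THEOREM 3.1. *Under Assumption 3.1, all iterates of Algorithm 1 are strictly feasible. The algorithm terminates after at most*

$$10^5\,\Gamma(\Gamma+\sqrt q)\ln^2(m\Gamma/\epsilon)$$

*iterations, at a point $x$ with $f(x)-f^*\le\epsilon R\,\|\nabla f(x^0)\|$.*

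Accuracy is thus measured relative to $R\|\nabla f(x^0)\|$, the a priori bound on $f(x^0)-f^*$. The proof has three main steps:

- While $\sigma\ge\delta/4$, one reduced Newton step tracks the minimizer of the unreduced function (Lemma A.2).
- Each push raises a bounded potential that no advance lowers (Lemma A.3).
- A push can decrease $\sigma$, but the loss over a run of pushes is only logarithmic in its length. Hence $\sigma\ge\delta/4$ throughout (Lemma A.4).

## 4. A Lower Bound

We call $\{x^k\}$ a *$q'$-local sequence* if there are nearest sets $J^l$ at $x^l$, of size at most $q'$, with

$$x^{k+1}\in x^0+\operatorname{span}\{\nabla f(x^l),\ a_i\ :\ l\le k,\ i\in J^l\}\quad\text{for all }k.\tag{4.1}$$

The coefficients may depend on all the data, and the iterates need not be feasible. When $H=I$, the matrices in (2.1) and (3.3) leave this span invariant. So the iteration of Section 2.2 with nearest sets of size at most $q'$ satisfies (4.1), and Algorithm 1 does so with $q'=q+1$.

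THEOREM 4.1. *Let $K\ge9$ and $q'>q\ge2$ be integers. There is a problem (1.1) with $H=I$, $n=K+2$, $m=Kq'+2$ and $p=2$ that satisfies Assumption 2.1, and satisfies Assumption 3.1 with $x^0=0$ and $\Gamma^2=100(K+9)$. On this problem, a feasible term $x^k$ of a $q'$-local sequence started at $0$ can have*

$$f(x^k)-f^*\le\Gamma^{-1}R\,\|\nabla f(x^0)\|$$

*only if $k>\Gamma^2/400$.*

For $2\le q\le\Gamma^2$, $q'=q+1$ and $\epsilon=1/\Gamma$, Theorem 3.1 gives $O(\Gamma^2\log^2\Gamma)$ iterations on these problems. Within the class (4.1), therefore, the exponent of $\Gamma$ cannot be lowered in a bound that is independent of $n$ and polylogarithmic in $m$ and $1/\epsilon$.

## 5. Conclusions

A positive definite Hessian lets the constraint-reduced affine-scaling iteration drop exactly one constraint from its floor of $n$ in the worst case. With control of the mean of the smallest slacks, an IPM can work with as few constraints as are active at the solution. The price is quadratic in $R/\delta$, and in high dimension no method satisfying (4.1) avoids it.

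The bound is polynomial in $R/\delta$, not in the bit length of the data, and the algorithm must be given $R$ and $\delta$. Its constants were chosen for ease of proof, and we have not tested it numerically. A long-step variant that estimates these parameters would be a natural next step.

## A. Proofs

### A.1. Proof of Theorem 2.1

Steps 1 and 2 follow the pattern of [4, Appendix A.1]. Step 3 handles the omitted active constraint.

Let $\hat\lambda$ equal $\tilde\lambda$ on $Q$ and zero elsewhere. From (2.1), $H\preceq M$ and $\alpha\le1$,

$$\nabla f(x+\Delta x)=A^T\hat\lambda,\qquad f(x)-f(x^+)\ge\tfrac12\alpha\,\Delta x^TM\Delta x.\tag{A.1}$$

Since the solution set is nonempty and bounded, so are the feasible level sets. Hence $\{x^k\}$ is bounded, and $f$ is constant on its set $\Omega$ of limit points. Suppose that this constant exceeds $f^*$.

Call $\bar x\in\mathcal F$ *stationary* if $\nabla f(\bar x)=A^T\bar\lambda$ for some $\bar\lambda$ supported on $\mathcal A(\bar x)$. This multiplier is unique by linear independence.

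*Step 1: bounds.* Suppose that $x^k\to\bar x$ and $\Delta x^k\to0$ on a subsequence. Since $\{\lambda^k\}$ is bounded, $\hat\lambda_i^k\to0$ for $i\notin\mathcal A(\bar x)$. By (A.1) and linear independence,

$$\bar x\text{ is stationary, and }\hat\lambda^k\text{ tends to its multiplier on the subsequence.}\tag{A.2}$$

If $\psi_k\to0$ on a subsequence, (A.2) gives a limit point with a nonnegative multiplier, which is a solution. Hence $\inf_k\psi_k>0$.

By (2.3), the components of $\lambda^k$ are then bounded away from zero. The slacks are bounded and there are finitely many working sets, so $M_k\succeq c_0I$ for some $c_0>0$. Thus $\{\Delta x^k\}$ is bounded. So is $\{\hat\lambda^k\}$: along any subsequence on which $x^k$ converges, the inactive components are bounded by their definition, and the active ones by (A.1). Consequently, for some $C$,

$$|\Delta s_i^k|\le Cs_i^k\quad(i\in Q^k),\qquad \sum_k\alpha_k\|\Delta x^k\|^2<\infty.\tag{A.3}$$

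In particular $x^{k+1}-x^k\to0$, so $\Omega$ is connected.

*Step 2: a common multiplier.* Let $x^k\to\bar x\in\Omega$ on a subsequence. If $|\mathcal A(\bar x)|=n$, then $\bar x$ is stationary. Otherwise $\mathcal A(\bar x)\subseteq Q^k$ eventually on the subsequence, and all ratios $|\Delta s_i^k|/s_i^k$ are bounded there. Then $\alpha_k$ is bounded away from zero, so $\Delta x^k\to0$, and $\bar x$ is stationary by (A.2).

Stationary points with the same active set minimize $f$ on the same affine set. They therefore share a gradient and a multiplier. So only finitely many multipliers occur, and the stationary points with a given multiplier form a closed set. Since $\Omega$ is connected, all its points have the same multiplier $\bar\lambda$. They are not optimal, so $\bar\lambda_j<0$ for some $j$. It follows that $s_j^k\to0$ and $\nabla f(x^k)\to A^T\bar\lambda$.

*Step 3: the slack $s_j^k$ cannot tend to zero.* By (A.2), there is $\zeta>0$ such that, for large $k$, $\|\Delta x^k\|\le\zeta$ implies $\hat\lambda_j^k<0$ and hence $\Delta s_j^k>0$.

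Next consider the iterations with $\|\Delta x^k\|>\zeta$ and $j\notin Q^k$. Take any subsequence of them on which $x^k\to\bar x$. We have $j\in\mathcal A(\bar x)$ and $|\mathcal A(\bar x)|\le n$, and $Q^k$ contains $n-1$ nearest constraints. So eventually $Q^k\supseteq\mathcal A(\bar x)\setminus\{j\}$, and (A.3) gives $\Delta s_i^k\to0$ for these indices. Thus

$$-c_0\zeta^2\ \ge\ \nabla f(x^k)^T\Delta x^k=\bar\lambda_j\Delta s_j^k+o(1).$$

Hence $\Delta s_j^k>0$ at all but finitely many of these iterations as well.

In the remaining iterations, $\|\Delta x^k\|>\zeta$ and $j\in Q^k$. By (A.3), their step lengths have a finite sum, and $s_j^{k+1}\ge(1-C\alpha_k)s_j^k$. Therefore $\liminf_k s_j^k>0$, a contradiction. □

### A.2. Proof of Theorem 2.2

Choose orthonormal coordinates $x=(w,\tau)\in\mathbb R^{n-1}\times\mathbb R$ in which $H=\operatorname{diag}(H_1,h)$. Let $u_1,\dots,u_n\in\mathbb R^{n-1}$ be unit vectors forming a regular simplex centered at the origin. Choose a unit vector $g$ outside every subspace spanned by $n-2$ of them, and let $\gamma_0>0$ be its least distance from these subspaces.

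Let $\varepsilon>0$ be sufficiently small in terms of $n,H,\omega,\varrho,\theta$ and $\gamma_0$. Put $c:=(g,\varepsilon)$ and impose

$$u_i^Tw\ge-\varepsilon^3\ \ (\text{the }n\text{ sides}),\qquad \tau\le\varepsilon\ \ (\text{the cap}),\qquad c^Tx/\|c\|\ge0\ \ (\text{the floor}).$$

The side slacks sum to $n\varepsilon^3$. On $\mathcal F$ we have $\|w\|\le n\varepsilon^3$ and $-n\varepsilon^2\le\tau\le\varepsilon$.

At most $n-1$ sides are active at once, and their normals are independent. The cap and the floor are never both active, and only their normals have a $\tau$-component. The point $(0,\varepsilon/2)$ is strictly feasible. Since $\nabla f(0)=c$, the solution is $x^*=0$, and only the floor is active there. This proves (i).

Write $f=f_1(w)+f_2(\tau)$, with $f_1(w)=g^Tw+\frac12w^TH_1w$ and $f_2(\tau)=\varepsilon\tau+\frac12h\tau^2$. On $\mathcal F$, $f_1=O(\varepsilon^3)$ and $f_2'=O(\varepsilon)$. Also $f^*=0$ and $\max_{\mathcal F}f\ge\varepsilon^2$. We may assume $f(x^0)>\theta\varepsilon^2$, since otherwise (ii) is immediate.

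Consider an iteration with $f(x^k)>\theta\varepsilon^2/2$. Then $\tau^k>3n\varepsilon^2$, because $f=O(\varepsilon^3)$ on the rest of $\mathcal F$. The floor therefore has larger slack than all $n$ sides, and it is not in $Q^k$.

Since $|Q^k|\le n-2$, there is a unit vector $v=(v_w,0)$ with $A_{Q^k}v=0$ and $g^Tv_w\ge\gamma_0$. Writing $\nabla f$ for $\nabla f(x^k)$, we have $\nabla f^Tv\ge\gamma_0/2$. By (2.4), $H\preceq M_k$ and the Cauchy–Schwarz inequality,

$$f(x^k)-f(x^k+d^k)\ge\frac\omega2\nabla f^TM_k^{-1}\nabla f\ge\frac{\omega(\nabla f^Tv)^2}{2v^TM_kv}\ge\kappa:=\frac{\omega\gamma_0^2}{8(\|H\|+\varrho)}.$$

With $d^k=(d_w,d_\tau)$, this gives

$$f_1(w^k)-f_1(w^k+d_w)\ \ge\ \kappa+f_2'(\tau^k)d_\tau+\tfrac12hd_\tau^2\ \ge\ \big(\sqrt{2\kappa h}-O(\varepsilon)\big)|d_\tau|.$$

By convexity of $f_1$,

$$f_1(w^k)-f_1(w^{k+1})\ge\sqrt{\kappa h}\,|\tau^{k+1}-\tau^k|.$$

Suppose that $f(x^l)>\theta\varepsilon^2/2$ for all $l<k$. Summation gives $|\tau^k-\tau^0|=O(\varepsilon^3)$, uniformly in $k$. Hence $f(x^0)-f(x^k)=O(\varepsilon^3)<\theta\varepsilon^2/2$, and so $f(x^k)>\theta\varepsilon^2/2$ as well. Induction proves (ii). □

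### A.3. Proof of Theorem 3.1

Rescale $x$, and shift and rescale $f$, so that $\rho=1$, $f^*=0$ and $\|\nabla f(x^0)\|=1$. Then

$$R=r,\qquad \delta=r/\Gamma\ge100\ell,\qquad t_0=1/20,\qquad f(x^0)\le r.$$

The algorithm stops when $t_k\ge7\Gamma^2r/\epsilon$, so $t_k\le14\Gamma^2r/\epsilon$ throughout. We also use

$$\ell\ge1,\qquad r\ge100\ell(1+\sqrt q),\qquad \ln r\le\ln200+2\ell.\tag{A.4}$$

Let $B(x):=\sum_{i=1}^m\phi(s_i(x))$, and let $G$ be the function (3.2) with all $m$ constraints. With $\chi(s):=1/(e^s-1)$,

$$\phi=\ln(1+\chi),\quad\phi'=-\chi,\quad\phi''=\chi(1+\chi),\quad|\phi'''|=\phi''\sqrt{1+4\phi''}.$$

For all $s>0$ we have $s\chi\le1$ and $\chi^2\le\phi''$. For $s\ge24$, each of $\phi$, $\chi$, $\phi''$, $s\chi$ and $\chi^2/\phi''$ is at most $e^{-s/2}$. Since $me^{-12\ell}\le0.01$, we obtain the following *tail bound*: summed over constraints with slack at least $24\ell$, each of these five quantities totals at most $0.01$.

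The first lemma uses a known device: a quadratic term can make a function with exponential tails self-concordant (cf. [13]).

LEMMA A.1. *For every $Q$, we have $\nabla^2G_Q\succeq I$ and $|D^3G_Q[h,h,h]|\le2(h^T\nabla^2G_Qh)^{3/2}$.*

*Proof.* The first claim is clear. Let $u_i:=a_i^Th$ and $W:=h^T\nabla^2G_Qh\ge\|h\|^2+\sum_{i\in Q}\phi_i''u_i^2$. Since $|u_i|\le\|h\|$, we have $(1+4\phi_i'')u_i^2\le4W$ for $i\in Q$. Hence $\sum_{i\in Q}|\phi_i'''||u_i|^3\le2\sqrt W\sum_{i\in Q}\phi_i''u_i^2\le2W^{3/2}$. □

Thus $G_Q$ is self-concordant, and it tends to infinity at the boundary of its domain. For such a function, let $\|\cdot\|_x$ be the Hessian norm, $\|\cdot\|_x^*$ its dual, and $N:=\|\nabla G_Q(x)\|_x^*$ the Newton decrement. We use two standard facts, valid when $N<1$ [9, Theorems 4.1.13 and 4.1.14]:

- The minimizer $\hat x$ satisfies $\|x-\hat x\|_x\le N/(1-N)$.
- The full Newton step stays in the domain, and the new decrement is at most $(N/(1-N))^2$.

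Let $\hat x^k$ minimize $G(\cdot;t_k,z^k)$, and put $\sigma_k:=\sigma(x^k)$. Call $x^k$ *centered* if it is strictly feasible and its decrement for this function is at most $0.1$. In that case

$$\|x^k-\hat x^k\|\le\|x^k-\hat x^k\|_{x^k}\le1/9.\tag{A.5}$$

By the tail bound, the decrement at $x^0$ is at most $0.05+0.01$, so $x^0$ is centered. We define $\nu_k$ by the formula of Step 2 at every iterate.

LEMMA A.2. *Let $x^k$ be centered, with $\sigma_k\ge\delta/4$. Then $\|t_k\nabla f(x^k)\|_{x^k}^*\le\nu_k$. If the algorithm continues, then $\|x^{k+1}-x^k\|\le1/4$ and $x^{k+1}$ is centered.*

*Proof.* Within distance 1 of $x^k$, the constraints outside $Q^k$ have slack at least $\delta/4-1\ge24\ell$, so the tail bound applies to them. By the Cauchy–Schwarz inequality, $(\|\nabla B\|_{x^k}^*)^2\le\sum_i\chi_i^2/\phi_i''\le q+0.01$. The first claim follows from $t_k\nabla f=\nabla G-\nabla B-(x^k-z^k)$.

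Either branch of Step 2 therefore changes $\nabla G(x^k)$ by at most $0.1$ in the dual norm, and neither decreases the Hessian. So the decrement of $G(\cdot;t_{k+1},z^{k+1})$ at $x^k$ is at most $0.2$.

At strictly feasible points within distance 1 of $x^k$, the tail bound gives

$$\|\nabla G-\nabla G_{Q^k}\|\le0.01,\qquad I\preceq\nabla^2G_{Q^k}\preceq\nabla^2G\preceq1.01\,\nabla^2G_{Q^k}.$$

Hence the decrement of $G_{Q^k}$ at $x^k$ is at most $0.2\sqrt{1.01}+0.01\le0.22$. The Newton step has Euclidean length at most $0.22$, so the omitted slacks stay positive. Those in $Q^k$ stay positive because the step remains in the domain of $G_{Q^k}$. The new decrement is at most $(0.22/0.78)^2<0.08$ for $G_{Q^k}$, and thus at most $0.09$ for $G$. □

For strictly feasible $v$, define the potential

$$V(v;t,z):=\min_xG(x;t,z)-\tfrac12\|v-z\|^2.$$

It is nondecreasing in $t$, because $f\ge0$ on $\mathcal F$. Moreover,

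$$V(v;t,z)\le tf(v)+B(v),\quad\text{with equality if }v\text{ minimizes }G(\cdot;t,z).\tag{A.6}$$

Replacing $z$ by $z+h$ adds $h^T(v-x)$ to $G(x;t,z)-\frac12\|v-z\|^2$. Since $G$ is 1-strongly convex,

$$V(v;t_k,z^k+h)-V(v;t_k,z^k)\ge h^T(v-\hat x^k)-\tfrac12\|h\|^2.$$

By (3.1), $(\bar a^k)^T(v-x^k)\ge\sigma(v)-\sigma_k$. Also $\|\bar a^k\|\le1$. If $x^k$ is centered, (A.5) and $\frac19+\frac1{20}<\frac16$ give

$$V(v;t_k,z^k+\bar a^k/10)-V(v;t_k,z^k)\ \ge\ \tfrac1{10}\big(\sigma(v)-\sigma_k-\tfrac16\big).\tag{A.7}$$

LEMMA A.3. *If $x^0,\dots,x^T$ are centered, then at most $40\Gamma r$ of the iterations $k<T$ are pushes.*

*Proof.* Let $v:=x^*+\theta(x^0-x^*)$ with $\theta:=\epsilon/(14\Gamma^2r^2)$. Then $t_kf(v)\le t_k\theta r\le1$ for all $k$.

By concavity $\sigma(v)\ge\delta$, so at most $q$ slacks at $v$ are below $\delta$. These are at least $\theta\delta\ge\theta$, and $\phi(\theta)\le\ln(1+1/\theta)\le21\ell$ by (A.4). Hence (A.6) gives

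$$V(v;t_k,z^k)\le1.01+21q\ell\le r^2/2.$$

Initially $V(v;t_0,z^0)\ge-r^2/2$, since $G\ge0$. An advance does not lower $V$. By (A.7), a push raises it by at least $(\delta/2-1/6)/10\ge\delta/40$. So there are at most $40r^2/\delta=40\Gamma r$ pushes. □

The next lemma adapts the suffix-averaging argument of Shamir and Zhang [12].

LEMMA A.4. *Every iterate is centered and satisfies $\sigma_k\ge\delta/4$.*

*Proof.* This holds for $k=0$. Suppose that it holds for all $k<T$. Then $x^T$ is centered by Lemma A.2, and we may assume $\sigma_T<\delta/2$.

Let $a$ be the least index such that $\sigma_a,\dots,\sigma_T$ are all below $\delta/2$. Then $a\ge1$, and Lemma A.2 gives $\sigma_a\ge\delta/2-1/4$. Iterations $a,\dots,T-1$ are pushes, so $t_a=\dots=t_T$.

Fix $j$ with $a\le j\le T$, and sum (A.7) over $k=j,\dots,T$ with $v=\hat x^j$. The left sides telescope to

$$V(\hat x^j;t_j,z^T+\bar a^T/10)-V(\hat x^j;t_j,z^j),$$

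which is nonpositive by (A.6). Let $S_j$ be the mean of $\sigma_j,\dots,\sigma_T$. Since $\sigma(\hat x^j)\ge\sigma_j-1/9$, we obtain $S_j\ge\sigma_j-1/3$. For $j<T$ it follows that

$$(T-j)S_{j+1}=(T-j+1)S_j-\sigma_j\ge(T-j)S_j-\tfrac13.$$

Therefore

$$\sigma_T=S_T\ \ge\ \sigma_a-\frac13\Big(1+\sum_{i=1}^{T-a}\frac1i\Big).$$

Lemma A.3 gives $T-a\le40\Gamma r$, and $\ln(40\Gamma r)\le12\ell$ by (A.4). Thus $\sigma_T\ge\delta/2-1/4-2/3-4\ell\ge\delta/4$. □

*Proof of Theorem 3.1.* Strict feasibility follows from Lemma A.4. By Lemma A.3,

$$Z:=\|x^*-z^k\|\le r+4\Gamma r\le5\Gamma r.$$

At $\hat x^k$ we have $t_k\nabla f=\sum_i\chi_ia_i-(\hat x^k-z^k)$. Take the inner product with $\hat x^k-x^*$. Convexity, $s_i(x^*)\ge0$ and the tail bound yield

$$0\le t_kf(\hat x^k)\le q+1+Z\|\hat x^k-z^k\|-\|\hat x^k-z^k\|^2.$$

Hence $\|\hat x^k-z^k\|\le Z+\sqrt{q+1}$ and $t_kf(\hat x^k)\le q+1+Z^2/4$. With (A.4) and (A.5), the first inequality gives $\nu_k\le6\Gamma r$. With Lemma A.2 and (A.5), the second gives

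$$t_kf(x^k)\le t_kf(\hat x^k)+t_k\nabla f(x^k)^T(x^k-\hat x^k)\le q+1+\frac{Z^2}4+\frac{\nu_k}9\le7\Gamma^2r^2.$$

At termination, therefore, $f(x^k)\le\epsilon r$, which is the stated accuracy.

Each advance increases $\ln t$ by at least $1/(61\Gamma r)$. The total increase required is $\ln(140\Gamma^2r/\epsilon)\le15\ell$. So the number of iterations is at most

$$1+915\,\Gamma r\ell+40\,\Gamma r\le1000\,\Gamma r\ell=10^5\,\Gamma(\Gamma+\sqrt q)\,\ell^2.\qquad\square$$

### A.4. Proof of Theorem 4.1

We use the technique of Nemirovski and Yudin [8], in which each iteration uncovers one coordinate. Here, inactive constraints hide the two active ones.

Write $x=(y,\xi,w)\in\mathbb R\times\mathbb R^K\times\mathbb R$, and let $\bar\xi$ be the mean of the entries of $\xi$. Up to a constant, let $f(x):=\frac12\|x-u\|^2$ with $u:=(K+3,0,0)$. For $1\le i\le K$ and $1\le j\le q'$, choose $\beta_{ij}\in[1,2)$, strictly increasing in the lexicographic order of $(i,j)$. Impose

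$$3\xi_i-y+\beta_{ij}\ge0\quad\text{for all }i,j,\tag{A.8}$$

$$\bar\xi-y\pm\sqrt{9-1/K}\;w+2\ge0.\tag{A.9}$$

All normals have length $\sqrt{10}$, so normalization preserves the order of the slacks. Constraints (A.8) with $j>1$ are never active on $\mathcal F$. The remaining $K+2$ normals are linearly independent, and $0$ is strictly feasible. Hence Assumption 2.1 holds.

Let $x^*:=(3,\mathbf 1,0)$. Exactly the two constraints (A.9) are active there, and $\nabla f(x^*)=(-K,\mathbf 1,0)$ is $K/2$ times the sum of their normals. So $x^*$ is the solution.

All normalized slacks at $0$, and all but two at $x^*$, are at least $1/\sqrt{10}$. Since $q\ge2$, we get $\sigma(x^*)\ge1/(3\sqrt{10})$. Thus Assumption 3.1 holds with $\delta=1/10$ and $R=\sqrt{K+9}$.

Let $\mathcal S_k:=\{x:w=0,\ \xi_i=0\text{ for }i>k\}$. Take $x\in\mathcal S_k$ with $k<K$, and a nearest set $J$ at $x$ with $|J|\le q'$.

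- Let $\xi_i$ be the least entry of $\xi$. Then $\xi_i\le0$, so $3\xi_i\le\bar\xi$. The $q'$ constraints (A.8) with this $i$ have strictly smaller slack than (A.9). Hence $J$ contains neither constraint (A.9).
- The $q'$ constraints with $i=k+1$ have strictly smaller slack than any with $i>k+1$. Hence $J$ contains none of the latter.

So the normals indexed by $J$ lie in $\mathcal S_{k+1}$, and so does $\nabla f(x)=x-u$. By (4.1) and induction, $x^k\in\mathcal S_k$ for $k\le K$.

If $k\le K/2$ and $x^k$ is feasible, then

$$f(x^k)-f^*\ge\tfrac12\|x^k-x^*\|^2\ge\frac K4>\frac{K+3}{10}=\Gamma^{-1}R\,\|\nabla f(0)\|.$$

Since $K/2\ge\Gamma^2/400$, the theorem follows. □
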